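# Bootstrap Oversampling for SMARTs: A Short Consistency Proof Under a Continuity Condition, and a Counterexample Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rose et al. (2019) size a sequential multiple assignment randomized trial by drawing large bootstrap resamples from a small pilot study. Their main theorem states that, under moment and Donsker conditions, resampling consistently estimates the distribution of a studentized value estimator minimized over a confidence set. We show that the theorem is false as stated. We give a short proof of its full conclusion under one added condition: the standardized summand of the value estimator is mean-square continuous at the population $Q$-learning coefficients. This condition holds when the population decision rules have no ties. It is also necessary for the conclusion to hold at every confidence level, provided the regressors have finite fourth moments, the sandwich covariances are nonsingular, and the outcome and one interim covariate have conditional densities. The consistency proof rests on one elementary inequality and the scalar central limit theorem.

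## 1 Introduction

A treatment regime specifies how each of a patient's treatments is chosen from the information available at the time (Murphy, 2003; Robins, 2004). Sequential multiple assignment randomized trials (SMARTs) supply data for estimating such regimes (Murphy, 2005). Sizing a SMART for this purpose is difficult because the value of an optimal regime is a nonsmooth functional of the generative model. The difficulty is greatest at exceptional laws, under which two treatments are tied for a positive fraction of patients (Robins, 2004; Chakraborty et al., 2013; Laber et al., 2014).

Rose et al. (2019) use a projection test and estimate its power by resampling $n$ subjects from a pilot study of size $n_0$. Their main result, Theorem 3.7, asserts that the bootstrap is consistent for the centered test statistic as $n$ and $n_0$ diverge, with no exclusion of exceptional laws. Rose et al. (2022) adapt the procedure to observational studies and refer to the earlier paper for the proof.

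That proof is not included in the version of the paper available to us, so our point of comparison is the standard route to such results. This is the bootstrap central limit theorem for Donsker classes (Giné and Zinn, 1990), in its form for arbitrary resample sizes (van der Vaart and Wellner, 1996, Section 3.6). It is proved by symmetrization, Poissonization and multiplier inequalities. We use neither that theorem nor any result of Rose et al. (2019).

This paper makes three contributions.

(i) It proves the asserted conclusion from the original assumptions and one continuity condition, with no restriction on $n/n_0$, by reducing the statistic to a single sample mean.

(ii) It exhibits a normal linear model that satisfies all the original assumptions and violates the conclusion. The theorem therefore cannot be proved as printed.

(iii) It shows that, for nondegenerate models with continuous responses, the added condition is equivalent to the conclusion holding at every confidence level. Within that class, (i) covers every law for which the original theorem is true.

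Several ideas are borrowed. Decomposing weights into level sets is the device behind the classical multiplier inequality (van der Vaart and Wellner, 1996, Lemma 2.9.1) and its extensions by Præstgaard and Wellner (1993) and Han and Wellner (2019). Our Lemma 3.1 is an inequality of that family, proved directly for centered multinomial counts. The scalar bootstrap limit, which we reprove, is due to Bickel and Freedman (1981). Failure of the bootstrap at points of nonsmoothness is well known in other problems (Dümbgen, 1993; Andrews, 2000).

Section 2 fixes notation. Section 3 states the consistency theorem and its converse, Section 4 gives the counterexample, and Section 5 discusses their scope. The results of Section 3 are proved in the Supplemental Materials at the end of the paper.

## 2 Setup and notation

A trajectory $Z=(X_1,A_1,X_2,A_2,Y)$ has law $P$. The histories are $H_1=X_1$ and $H_2=(X_1,A_1,X_2)$, and the treatments $A_t\in\{-1,1\}$ are randomized with equal probabilities. Rose et al. (2019) assume (C1) sequential ignorability, (C2) positivity and (C3) consistency. These give the estimand its causal meaning and are not needed in our proofs.

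Given summaries $H_{t,0},H_{t,1}$ of $H_t$ and coefficients $\mu_t=(\mu_{t,0},\mu_{t,1})$, put
$$
C_t=(H_{t,0}^\top,\,A_tH_{t,1}^\top)^\top,\qquad M_t(\mu_t)=H_{t,0}^\top\mu_{t,0}+|H_{t,1}^\top\mu_{t,1}|,\qquad I_t=1_{A_tH_{t,1}^\top\mu_{t,1}>0}.
$$
Thus $M_t(\mu_t)$ is the maximum over treatments of the working $Q$-function $C_t^\top\mu_t$. It satisfies
$$
M_2(0)=0,\qquad |M_2(\mu_2)-M_2(\mu_2')|\le\|C_2\|\,\|\mu_2-\mu_2'\|. \tag{1}
$$
The population $Q$-learning coefficients $\mu^*=(\mu_1^*,\mu_2^*)$ are
$$
\mu_2^*=(PC_2C_2^\top)^{-1}PC_2Y,\qquad \mu_1^*=(PC_1C_1^\top)^{-1}PC_1M_2(\mu_2^*).
$$
Let $\mathbb P_n$ be the empirical measure of $n$ independent trajectories and let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The value estimator at $\mu=(\mu_1,\mu_2)$ is $\mathbb P_n\delta(\mu)$, where
$$
\delta(\mu)=4YI_1I_2+(1-2I_1)M_1(\mu_1)+2I_1(1-2I_2)M_2(\mu_2).
$$
Write $\varsigma^2(\mu)$ and $\widehat\varsigma_n^2(\mu)$ for the variances of $\delta(\mu)$ under $P$ and $\mathbb P_n$.

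For the regression of a response $R$ on a vector $C$, let
$$
\Gamma=\mathbb P_nCC^\top,\qquad \beta=\Gamma^{-1}\mathbb P_nCR,\qquad \mathfrak W=\Gamma^{-1}\mathbb P_n\{CC^\top(R-C^\top\beta)^2\}\Gamma^{-1}.
$$
The Wald ellipsoid of level $1-\varepsilon$ is
$$
\mathfrak Z_n(C,R,\varepsilon)=\left\{\beta+(\chi^2_{1-\varepsilon,\dim C}/n)^{1/2}\,\mathfrak W^{1/2}u:\ \|u\|\le1\right\}.
$$
Fix $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1+\varepsilon_2=\vartheta_1<1$. The confidence set and the statistic of interest are
$$
\Xi_n=\left\{\mu:\ \mu_2\in\mathfrak Z_n(C_2,Y,\varepsilon_2),\ \mu_1\in\mathfrak Z_n(C_1,M_2(\mu_2),\varepsilon_1)\right\},\qquad T_n=\inf_{\mu\in\Xi_n}\frac{\mathbb G_n\delta(\mu)}{\widehat\varsigma_n(\mu)}.
$$

Let $\mathbb P^{(b)}$ be the empirical measure of $n$ draws with replacement from pilot data $Z_1,\dots,Z_{n_0}$, and let $\mathbb G^{(b)}=\sqrt n(\mathbb P^{(b)}-\mathbb P_{n_0})$. Replacing $(\mathbb P_n,\mathbb G_n)$ by $(\mathbb P^{(b)},\mathbb G^{(b)})$ defines $\Xi^{(b)}$ and $T^{(b)}$. We write $P_B$ for probability given the pilot data. All other probabilities and expectations are unconditional unless stated otherwise.

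The assumptions of Rose et al. (2019), for a parameter set $\Theta$, are as follows.

- **(PR1)** $PY^2\|C_2\|^2<\infty$ and $P\|C_1\|^2\|C_2\|^2<\infty$.
- **(PR2)** $PC_tC_t^\top$ is finite and positive definite for $t=1,2$.
- **(PR3)** $0<\inf_\Theta\varsigma\le\sup_\Theta\varsigma<\infty$.
- **(PR4)** $\mathcal F_1=\{\delta(\mu):\mu\in\Theta\}$ and $\mathcal F_2=\{\delta^2(\mu):\mu\in\Theta\}$ are Donsker.
- **(PR5)** $P\delta(\mu)$ is uniformly continuous near $\mu^*$.

Their Theorem 3.7 asserts that (C1)–(C3) and (PR1)–(PR4) imply the following for each $\vartheta_1\in(0,1)$.

- **(CON)** For all $\varkappa,K>0$,
$$
\lim_{n,n_0\to\infty}P\Big\{\sup_{|v|\le K}\big|P_B(T^{(b)}\ge v)-P(T_n\ge v)\big|>\varkappa\Big\}=0.
$$

We adopt three conventions. First, the residual in $\mathfrak W$ is squared, as a sandwich covariance requires; the square is missing from the source's displays. Second, the source does not specify $\Theta$ for this procedure. We take it to contain a neighborhood of $\mu^*$, so that (PR3) and (PR4) cover the points over which the infimum is taken. Both assumptions pass to subsets, so we may take $\Theta$ to be a closed ball centered at $\mu^*$. Third, a confidence set is $\{0\}$ if a Gram matrix is singular, and a statistic is $0$ if one of its denominators vanishes. The proofs show that these events have vanishing probability.

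All our function classes are jointly Borel in the trajectory and a Euclidean index. Their suprema are therefore measurable on the completed probability space.

## 3 Consistency of bootstrap oversampling

### 3.1 A sufficient condition

Let $f_\mu=\{\delta(\mu)-P\delta(\mu)\}/\varsigma(\mu)$. We add one assumption.

- **(PR6)** $\mathrm{Corr}\{\delta(\mu),\delta(\mu^*)\}\to1$ as $\mu\to\mu^*$. Equivalently, $f_\mu\to f_{\mu^*}$ in $L_2(P)$.

Two lemmas allow the infimum to be replaced by evaluation at $\mu^*$. The first bounds the bootstrap process by the ordinary empirical process. Write $\|G\|_{\mathcal F}=\sup_{f\in\mathcal F}|Gf|$.

**Lemma 3.1.** *For any class $\mathcal F$ of integrable functions, measurable in the sense of Section 2,*
$$
\limsup_{n,n_0\to\infty}\mathbb E\|\mathbb G^{(b)}\|_{\mathcal F}\le 6\limsup_{k\to\infty}\mathbb E\|\mathbb G_k\|_{\mathcal F}.
$$

The second says that both confidence sets shrink to $\mu^*$. No rate is needed.

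**Lemma 3.2.** *Assume (PR1)–(PR2). Then $\sup_{\mu\in\Xi_n}\|\mu-\mu^*\|$ and $\sup_{\mu\in\Xi^{(b)}}\|\mu-\mu^*\|$ tend to zero in probability as $n,n_0\to\infty$.*

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.** *Assume (PR1)–(PR4) and (PR6), and fix $\vartheta_1\in(0,1)$. As $n,n_0\to\infty$ at arbitrary relative rates,*
$$
\sup_{v\in\mathbb R}|P(T_n\ge v)-\Phi(-v)|\to0,\qquad \sup_{v\in\mathbb R}|P_B(T^{(b)}\ge v)-\Phi(-v)|\to0\ \text{ in probability}.
$$
*In particular, (CON) holds, even with $K=\infty$.*

Away from exceptional laws, the added assumption is automatic.

**Corollary 3.4.** *Assume (PR1)–(PR4) and $P(H_{t,1}\ne0,\ H_{t,1}^\top\mu_{t,1}^*=0)=0$ for $t=1,2$. Then $\delta(\mu)\to\delta(\mu^*)$ in $L_2(P)$ as $\mu\to\mu^*$. Hence (PR6) and (CON) hold.*

**Remark 3.5.** Theorem 3.8 of Rose et al. (2019) is a companion statement about the probability that $\inf_{\mu\in\Xi_n}\min\{\mathbb P_n\delta(\mu)-B_0,\eta\}/\widehat\varsigma_n(\mu)$ is at least $v$, for constants $B_0$ and $\eta$. Under the assumptions of Corollary 3.4, Lemma 3.2 and display (5) below show that this statistic and its bootstrap analog both converge in probability to $v_0=\min\{P\delta(\mu^*)-B_0,\eta\}/\varsigma(\mu^*)$. That theorem's conclusion then follows for $v$ outside any fixed neighborhood of $v_0$. We make no claim near $v_0$.

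### 3.2 Necessity of the condition

Let $e_2=Y-C_2^\top\mu_2^*$ and $e_1=M_2(\mu_2^*)-C_1^\top\mu_1^*$. For the converse only, we assume:

- **(ND1)** $P\|C_t\|^4<\infty$ and $PC_tC_t^\top e_t^2$ is nonsingular, for $t=1,2$.
- **(ND2)** $Y$ has a Lebesgue density given $(H_2,A_2)$, and some coordinate of $H_{2,0}$ has a Lebesgue density given $(H_1,A_1)$.

Condition (ND1) gives the Wald ellipsoids their nominal asymptotic coverage. Condition (ND2) prevents exact ties in the rules fitted to the pilot data. Neither excludes ties in the population.

**Theorem 3.6.** *Assume (PR1)–(PR4) and (ND1)–(ND2), and let $c=\liminf_{\mu\to\mu^*}\mathrm{Corr}\{\delta(\mu),\delta(\mu^*)\}$. Then*
$$
\limsup_{n\to\infty}P(T_n\ge0)\le\frac12-\frac{\arccos c}{2\pi}+\vartheta_1. \tag{2}
$$
*On the other hand, on a set of pilot samples whose probability tends to one as $n_0\to\infty$,*
$$
\lim_{n\to\infty}P_B(T^{(b)}\ge0)=\frac12. \tag{3}
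$$
*Consequently, (CON) holds for every $\vartheta_1\in(0,1)$ if and only if (PR6) holds. If $c<1$, then (CON) fails for every $\vartheta_1<\arccos(c)/(2\pi)$, both as a joint limit and as an iterated limit with $n\to\infty$ first.*

The iterated limit is the regime emphasized by Rose et al. (2019).

## 4 A counterexample

Let $A_1,A_2$ be uniform on $\{-1,1\}$ and let $X_1,\phi,\upsilon$ be standard normal, all independent. Consider the generative and working models
$$
X_2=A_1-1+\phi,\qquad Y=X_2+\upsilon,\qquad H_{1,0}=H_{1,1}=H_{2,1}=1,\qquad H_{2,0}=X_2.
$$
Substituting fixed treatments in these equations defines potential outcomes that satisfy (C1)–(C3). Both $Q$-functions are correctly specified, with $\mu_1^*=(-1,1)$ and $\mu_2^*=(1,0)$. The second treatment has no effect.

All moments are finite, $PC_1C_1^\top$ is the identity, and $PC_2C_2^\top=\mathrm{diag}(3,1)$. The residuals $e_1=\phi$ and $e_2=\upsilon$ are independent of $C_1$ and $C_2$, respectively. Hence (PR1), (PR2) and (ND1) hold, and (ND2) holds by normality.

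Let $\Theta$ be the closed ball of radius $1/2$ about $\mu^*$. On $\Theta$ we have $I_1=1_{A_1=1}$ and
$$
\delta(\mu)=4I_1I_2(\phi+\upsilon)-A_1(\mu_{1,0}+\mu_{1,1})+2I_1(1-2I_2)(\mu_{2,0}\phi+|\mu_{2,1}|).
$$
Here $I_2$ equals $1_{A_2=1}$, $0$ or $1_{A_2=-1}$ according as $\mu_{2,1}$ is positive, zero or negative. The remaining assumptions follow from this display.

- The classes $\mathcal F_1$ and $\mathcal F_2$ are bounded subsets of finite-dimensional subspaces of $L_2(P)$. This gives the upper bound in (PR3) and, by the multivariate central limit theorem, (PR4).
- On the event $\{I_1=1,I_2=0\}$, which has probability at least $1/4$, the variance of $\delta(\mu)$ given $(A_1,A_2)$ is $4\mu_{2,0}^2\ge1$. So $\varsigma^2(\mu)\ge1/4$, which completes (PR3).
- In all three cases $P\delta(\mu)=0$, so (PR5) holds.

Now let $\mu_{2,1}\downarrow0$ with the other coordinates fixed at their population values. Then
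$$
\delta(\mu)\to2I_1\phi+4I_11_{A_2=1}\upsilon\ \text{ in }L_2(P),\qquad\text{whereas}\qquad\delta(\mu^*)=2I_1\phi.
$$
These two variables have variances $6$ and $2$ and covariance $2$. Therefore $c\le1/\sqrt3$ and $\arccos(c)/(2\pi)>0.152$. Theorem 3.6 gives the following.

**Corollary 4.1.** *This model satisfies (C1)–(C3) and (PR1)–(PR5), but (CON) fails for every $\vartheta_1\le0.15$.*

For example, take $\vartheta_1=0.01$, the value used in the simulations of Rose et al. (2019). Then $P(T_n\ge0)$ is eventually below $0.36$, while its bootstrap estimate has iterated limit $1/2$.

## 5 Discussion

Under (PR1)–(PR4) and (PR6), the projection statistic is asymptotically one standardized sample mean, and consistency of oversampling reduces to consistency for a mean. The counterexample shows how this reduction breaks down. With high probability, the trial's confidence set contains coefficients on both sides of a tie, so its infimum ranges over several distinct regimes. The oversampled confidence set shrinks to the pilot estimate, which lies on one side.

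These results concern the bootstrap approximation to the centered statistic. They do not affect the argument for the level of the projection test, which does not use the bootstrap. We have not characterized (CON) when (ND1) or (ND2) fails, although Theorem 3.3 still applies there. Nor have we constructed a resampling scheme that is consistent when (PR6) fails.

## Supplemental Materials

We use one standard fact about the ordinary empirical process (van der Vaart and Wellner, 1996, Lemma 2.3.11 and Corollary 2.3.12).

**(D)** A Donsker class $\mathcal F$ is totally bounded under $\rho(f,g)=\{\mathrm{Var}_P(f-g)\}^{1/2}$, and
$$
\limsup_{k\to\infty}\mathbb E\|\mathbb G_k\|_{\mathcal F}<\infty,\qquad \lim_{r\downarrow0}\limsup_{k\to\infty}\mathbb E\sup_{f,g\in\mathcal F:\ \rho(f,g)<r}|\mathbb G_k(f-g)|=0.
$$

A tilde denotes either the trial or the bootstrap version of a quantity, so that one argument covers both. Thus $(\widetilde{\mathbb P},\widetilde{\mathbb G})$ is either $(\mathbb P_n,\mathbb G_n)$ or $(\mathbb P^{(b)},\mathbb G^{(b)})$.

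### S1 Proof of Lemma 3.1

We may assume the right side is finite. Fix $a>\limsup_k\mathbb E\|\mathbb G_k\|_{\mathcal F}$ and put
$$
s(k)=\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le k}\{f(Z_i)-Pf\}\Big|.
$$
By Jensen's inequality $s$ is nondecreasing. Hence there is a finite $a'$ with $s(k)\le a\sqrt k+a'1_{k\ge1}$ for all $k\ge0$.

Let $U_i$ be the number of times $Z_i$ is resampled, and put $\lambda=n/n_0$ and $w_i=U_i-\lambda$. The $w_i$ sum to zero, and $w_i=\int_0^\infty(1_{w_i>x}-1_{w_i<-x})\,dx$. So
$$
\sqrt n\,\mathbb G^{(b)}f=\int_0^\infty\Big[\sum_{i:\,w_i>x}\{f(Z_i)-Pf\}-\sum_{i:\,w_i<-x}\{f(Z_i)-Pf\}\Big]dx.
$$
The weights are independent of the data. Given the weights, each inner sum is therefore over an ordinary i.i.d. sample, and the two sample sizes add to $k_x=\#\{i:|w_i|>x\}$. The conditional expected supremum of the absolute integrand is thus at most $a\sqrt{2k_x}+2a'1_{k_x\ge1}$. Since $\mathbb Ek_x=n_0P(|w_1|>x)$, Jensen's inequality gives
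$$
\sqrt n\,\mathbb E\|\mathbb G^{(b)}\|_{\mathcal F}\le a\sqrt{2n_0}\int_0^\infty P(|w_1|>x)^{1/2}dx+2a'\,\mathbb E\max_i|w_i|.
$$

As $U_1$ is binomial with mean $\lambda$, we have $\mathbb Ew_1^4\le\lambda+3\lambda^2$. It follows that $\mathbb E\max_i|w_i|\le(n+3n^2/n_0)^{1/4}$. Markov's inequality bounds the integral by $4\sqrt\lambda$:

- If $\lambda\ge1$, the integrand is at most $\min(1,2\lambda/x^2)$, which integrates to $2\sqrt{2\lambda}$.
- If $\lambda<1$ and $x\ge\lambda$, then $|w_1|>x$ forces $U_1\ge1$, so the integrand is at most $\sqrt\lambda\min(1,2/x^2)$. The integral is at most $\lambda+2\sqrt{2\lambda}$.

Hence
$$
\mathbb E\|\mathbb G^{(b)}\|_{\mathcal F}\le4\sqrt2\,a+2a'(1/n+3/n_0)^{1/4}.
$$
Let $n,n_0\to\infty$, and then let $a$ decrease to its lower bound. ∎

### S2 Proof of Lemma 3.2

Let $g$ be integrable and let $h_L=|g|1_{|g|>L}$. Each of the $n$ points defining $\widetilde{\mathbb P}$ has unconditional law $P$. Truncating $g$ at $L$, and using $(\sum_j x_j^2)^{1/2}\le\sum_j|x_j|$ for the second bound, gives
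$$
\mathbb E|\widetilde{\mathbb P}g-Pg|\le L(n^{-1/2}+n_0^{-1/2})+2Ph_L,\qquad \mathbb E(n^{-1}\widetilde{\mathbb P}g^2)^{1/2}\le Ln^{-1/2}+Ph_L.
$$
Since $L$ is arbitrary,
$$
\widetilde{\mathbb P}g\to Pg\quad\text{and}\quad n^{-1}\widetilde{\mathbb P}g^2\to0\quad\text{in probability}. \tag{4}
$$
In particular, both Gram matrices converge to nonsingular limits.

Now take the integrable function $g=|Y|\|C_2\|+\|C_1\|^2+\|C_2\|^2$. The squared radius of a Wald ellipsoid is at most a constant times
$$
\|\Gamma^{-1}\|^2\,n^{-1}\widetilde{\mathbb P}\{\|C\|^2(R-C^\top\beta)^2\}.
$$

At the second stage, the center $\beta$ tends to $\mu_2^*$ by (4). Also $\|C_2\||Y-C_2^\top\beta|\le(1+\|\beta\|)g$, so the radius tends to zero by (4).

At the first stage, the center $\beta(\mu_2)$ satisfies $\beta(\mu_2^*)\to\mu_1^*$ by (4). By (1),
$$
\|\beta(\mu_2)-\beta(\mu_2^*)\|\le\|\Gamma^{-1}\|(\widetilde{\mathbb P}g)\|\mu_2-\mu_2^*\|,\qquad \|C_1\||M_2(\mu_2)-C_1^\top\beta|\le(\|\mu_2\|+\|\beta\|)g.
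$$
So, uniformly over $\mu_2$ in the second-stage ellipsoid, the center tends to $\mu_1^*$ and the radius to zero, in probability. ∎

### S3 Proof of Theorem 3.3

*Step 1: the denominator.* By (D) and Lemma 3.1, $\|\widetilde{\mathbb G}\|_{\mathcal F_j}$ and $\|\mathbb G_{n_0}\|_{\mathcal F_j}$ are bounded in probability for $j=1,2$. The mean $P\delta(\mu)$ is bounded on the ball $\Theta$, because at almost every trajectory both $\delta(\mu)$ and, by (PR4), $\delta(\mu)-P\delta(\mu)$ are bounded in $\mu$. With (PR3), it follows that
$$
\|\widetilde{\mathbb P}-P\|_{\mathcal F_1\cup\mathcal F_2}\to0\quad\text{and}\quad u:=\sup_{\mu\in\Theta}\left|\frac{\varsigma(\mu)}{\widetilde\varsigma(\mu)}-1\right|\to0\quad\text{in probability}. \tag{5}
$$
This step does not use (PR6).

*Step 2: the infimum.* Write $f=f_{\mu^*}$ and, for $r$ below the radius of $\Theta$, put $\omega_r=\sup_{\|\mu-\mu^*\|\le r}|\widetilde{\mathbb G}(f_\mu-f)|$. The class $\{f_\mu:\mu\in\Theta\}$ is Donsker, since division by $\varsigma$ is a continuous linear map on $\ell^\infty(\Theta)$. By (PR6), (D) and Lemma 3.1,
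$$
\lim_{r\downarrow0}\limsup_{n,n_0\to\infty}\mathbb E\omega_r=0.
$$
The quantity minimized in $\widetilde T$ is $\{\varsigma(\mu)/\widetilde\varsigma(\mu)\}\widetilde{\mathbb G}f_\mu$. By Lemma 3.2, with probability tending to one $\widetilde\Xi$ lies within distance $r$ of $\mu^*$, and then
$$
|\widetilde T-\widetilde{\mathbb G}f|\le(1+u)\,\omega_r+u\,|\widetilde{\mathbb G}f|.
$$
Since $\mathbb E(\widetilde{\mathbb G}f)^2\le1$ and $r$ is arbitrary,
$$
\widetilde T-\widetilde{\mathbb G}f\to0\quad\text{in probability}. \tag{6}
$$

*Step 3: one sample mean.* The central limit theorem and (6) show that $T_n$ is asymptotically standard normal. The convergence is uniform in $v$ because $\Phi$ is continuous.

For the bootstrap, fix any sequence of pairs $(n,n_0)$ with both entries diverging, and regard the pilot samples as initial segments of one i.i.d. sequence. Almost surely, $\mathbb P_{n_0}f\to0$, $\mathbb P_{n_0}f^2\to1$, and $\mathbb P_{n_0}f^21_{|f|>L}\to Pf^21_{|f|>L}$ for every integer $L\ge1$. On this event, for each $\epsilon>0$ and each $L$, eventually
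$$
\mathbb P_{n_0}\big\{(f-\mathbb P_{n_0}f)^21_{|f-\mathbb P_{n_0}f|>\epsilon\sqrt n}\big\}\le4\,\mathbb P_{n_0}f^21_{|f|>L}.
$$
Taking limits and then letting $L\to\infty$ verifies Lindeberg's condition for $\mathbb G^{(b)}f$ under $P_B$. Hence $d:=\sup_v|P_B(\mathbb G^{(b)}f\ge v)-\Phi(-v)|\to0$ almost surely.

Finally, $\Phi$ is 1-Lipschitz, so for every $\epsilon>0$,
$$
\sup_v|P_B(T^{(b)}\ge v)-\Phi(-v)|\le d+\epsilon+P_B(|T^{(b)}-\mathbb G^{(b)}f|>\epsilon).
$$
The expectation of the last term tends to zero by (6). ∎

### S4 Proof of Corollary 3.4

At almost every trajectory, $I_1$ and $I_2$ are constant for $\mu$ near $\mu^*$. So $\delta(\mu)\to\delta(\mu^*)$ almost surely as $\mu\to\mu^*$. By (D) and the boundedness of $P\delta(\mu)$, the class $\mathcal F_1$ is relatively compact in $L_2(P)$. Every $L_2$ limit point along a sequence $\mu\to\mu^*$ must equal the almost sure limit. Thus the convergence holds in $L_2(P)$, and (PR6) follows because $\varsigma(\mu^*)>0$. ∎

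### S5 Proof of Theorem 3.6

*Proof of (2).* Consider the regressions of $Y$ on $C_2$ and of $M_2(\mu_2^*)$ on $C_1$. By (PR1) and (ND1), $P\|C_t\|^4$ and $P\|C_t\|^2e_t^2$ are finite. The law of large numbers and the central limit theorem then show that each sandwich matrix converges to its nonsingular population version, and that each Wald statistic at $\mu_t^*$ is asymptotically chi-square (see White, 1980).

So, with probability at least $1-\vartheta_1-o(1)$, both matrices are nonsingular and both statistics are strictly below their critical values. The statistics are then continuous in $\mu$ near $\mu^*$, and $\mu^*$ is an interior point of $\Xi_n$.

Choose $\mu^j\to\mu^*$ along which the correlation tends to $c$. By total boundedness, we may assume that $f_{\mu^j}\to h$ in $L_2(P)$, where $Ph=0$, $Ph^2=1$ and $Pf_{\mu^*}h=c$. By Fatou's lemma, for each $n$ there is $j(n)\ge n$ with
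$$
P(\mu^*\in\Xi_n,\ \mu^{j(n)}\in\Xi_n)\ge P(\mu^*\in\operatorname{int}\Xi_n)-1/n.
$$
By Lemma 3.2 and (5), the denominators in $T_n$ are positive with probability tending to one. Therefore
$$
P(T_n\ge0)\le P(\mathbb G_nf_{\mu^*}\ge0,\ \mathbb G_nf_{\mu^{j(n)}}\ge0)+\vartheta_1+o(1).
$$
By Chebyshev's inequality, $\mathbb G_n(f_{\mu^{j(n)}}-h)\to0$ in probability. The pair on the right thus converges to a standard bivariate normal vector with correlation $c$. Its positive quadrant has probability $1/2-\arccos(c)/(2\pi)$, which proves (2).

*Proof of (3).* Let $\widehat\mu$ be the $Q$-learning estimator from the pilot data. Let $E_{n_0}$ be the event that both pilot Gram matrices are nonsingular and $\widehat\varsigma_{n_0}(\widehat\mu)>0$. Since $\widehat\mu\in\Xi_{n_0}$, Lemma 3.2, (4) and (5) give $P(E_{n_0})\to1$.

We claim that, almost surely on $E_{n_0}$, every pilot subject $i$ satisfies
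$$
H_{t,1,i}\ne0\ \Longrightarrow\ H_{t,1,i}^\top\widehat\mu_{t,1}\ne0,\qquad t=1,2. \tag{7}
$$
Given all the pairs $(H_{2,j},A_{2,j})$, the vector $\widehat\mu_2$ is a surjective linear function of the outcomes. By (ND2) it has a conditional density, which proves (7) for $t=2$.

For $t=1$, the least squares formula gives
$$
H_{1,1,i}^\top\widehat\mu_{1,1}=\sum_jq_jM_{2,j}(\widehat\mu_2),\qquad q_j=n_0^{-1}(0^\top,H_{1,1,i}^\top)(\mathbb P_{n_0}C_1C_1^\top)^{-1}C_{1,j}.
$$
The $q_j$ depend only on first-stage data. They are not all zero when $H_{1,1,i}\ne0$, because the $C_{1,j}$ span their space. By (ND2), $\sum_jq_jH_{2,0,j}\ne0$ almost surely. So each of the finitely many linear forms
$$
\mu_2\mapsto\sum_jq_j(H_{2,0,j}^\top\mu_{2,0}+\sigma_jH_{2,1,j}^\top\mu_{2,1}),\qquad\sigma\in\{-1,1\}^{n_0},
$$
is nonzero. Since $\widehat\mu_2$ has a conditional density, almost surely none of them vanishes at $\widehat\mu_2$. One of these values is $H_{1,1,i}^\top\widehat\mu_{1,1}$, so (7) holds.

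Fix a pilot sample in $E_{n_0}$ that satisfies (7), and treat $\mathbb P_{n_0}$ as the population. Its $Q$-learning coefficient is $\widehat\mu$, and its statistic $T_n$ is exactly $T^{(b)}$. This population has finite support, and by (7) the function $\delta(\mu)$ is continuous at $\widehat\mu$ at each support point. It therefore satisfies (PR1)–(PR4) and (PR6) on a small ball about $\widehat\mu$. The proof of Theorem 3.3 uses no other property of the population, so its first assertion gives (3).

*The equivalence.* Sufficiency of (PR6) is Theorem 3.3. If (PR6) fails, then $c<1$. Take $\vartheta_1<\arccos(c)/(2\pi)$ and $0<\varkappa<\arccos(c)/(2\pi)-\vartheta_1$. By (2), (3) and Fatou's lemma,
$$
\liminf_{n\to\infty}P\big\{P_B(T^{(b)}\ge0)-P(T_n\ge0)>\varkappa\big\}\ge P(E_{n_0}).
$$
The right side tends to one as $n_0\to\infty$. So neither the iterated limit nor the joint limit in (CON) can be zero. ∎
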